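# Generalized Distance Covariance and the Hilbert–Schmidt Independence Criterion as Exact Log Bayes Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edelmann and Goeman (*Statist. Sci.* **37** (2022) 562–579) derived the Hilbert–Schmidt Independence Criterion (HSIC) from a locally most powerful test, in the case where one variable is univariate and carries the linear kernel. We ask whether HSIC is itself a log likelihood ratio. For arbitrary kernels with measurable feature maps and every sample size, we construct proper priors on independent and on dependent densities whose log Bayes factor is exactly an increasing affine function of the sample HSIC. Against the resulting mixture of alternatives, the HSIC permutation test is most powerful among all tests of independence, at every level simultaneously. We then ask when the marginal likelihoods can be continuous and positive. For Matérn kernels and powers of the Euclidean distance, this is possible at all sample sizes if and only if the smoothness index of each kernel exceeds the dimension of its variable. It is always possible for the Gaussian kernel. For classical distance covariance it fails in every dimension, the univariate case being exactly critical.

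*Key words and phrases:* Bayes factor, distance covariance, Hilbert–Schmidt Independence Criterion, most powerful test, permutation test, nuclear dominance.

## 1. INTRODUCTION

Distance covariance [13, 16] and the Hilbert–Schmidt Independence Criterion [6] were introduced as measures of discrepancy between a joint distribution and the product of its marginals. In their general forms they are the same statistic [14]. Neither was derived from a likelihood, so their definitions do not say for which problem, if any, the corresponding test is the best one.

Edelmann and Goeman [4] gave a partial answer by identifying both statistics with the global test [5]; see also [7]. For a univariate response with the linear kernel, they obtained HSIC from the locally most powerful test in a stochastic process regression model. This optimality concerns infinitesimal effects, and it belongs to an oracle test that knows the intercept. They left open which model leads to HSIC when both kernels are general.

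Other optimality results concern minimax separation rates [1, 9, 11], and so compare tests up to constants. On the Bayesian side, there are posterior distributions for the population HSIC [2], pseudolikelihood Bayes factors built on kernel embeddings [18], and Bayes factors under Gaussian process priors on the log density [17]. These are new procedures and do not reproduce the sample HSIC. Closer in spirit is [3], where Gaussian priors make quadratic goodness-of-fit statistics approximately optimal. We know of no earlier result that identifies the sample HSIC with an exact Bayes factor for i.i.d. data.

In this article we show that such an identity always exists, and we determine when it can be obtained from well-behaved priors. The first main result is in Section 3. For any two kernels, HSIC is a log Bayes factor up to location and scale, and its permutation test maximizes an average power among all valid tests. The statement involves no limit and no plug-in estimate. Its closest precedents are the work of Kiefer and Schwartz [8], who found exact Bayes representations of classical tests for normal data, and that of Lehmann and Stein [10] on most powerful permutation tests. From [8] we borrow the device of absorbing a normalizing constant into the prior.

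The second main result is in Section 4. Once the marginal likelihoods are required to be continuous and positive, a sharp threshold in smoothness and dimension appears, with the Gaussian kernel on one side and the Euclidean distance on the other. Section 5 discusses the scope of these findings. Complete proofs follow in the Supplementary Material.

## 2. PROBLEM DESCRIPTION

Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be probability spaces. We observe $n\ge2$ i.i.d. pairs $(x_i,y_i)$ from a density $f$ with respect to $\mu\otimes\nu$, and test
$$H_0:\ f(x,y)=f_X(x)f_Y(y).$$
Lebesgue densities are covered by choosing $\mu$ and $\nu$ equivalent to Lebesgue measure. For a function $g$ on $\mathcal X\times\mathcal Y$ we write $g^{\otimes n}=\prod_{i}g(x_i,y_i)$.

The kernels $k_{\mathcal X}$ and $k_{\mathcal Y}$ are assumed to have measurable feature maps $\Phi=(\Phi_a)$ and $\Psi=(\Psi_b)$ into $\ell^2$, neither of which is almost everywhere constant. They need not be bounded or characteristic. For real functions $u$ on $\mathcal X$ and $v$ on $\mathcal Y$, put
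$$U(u,v)=\sum_i u(x_i)v(y_i),\qquad S(u,v)=U(u,v)-\frac1n\sum_{i,j}u(x_i)v(y_j).$$
With $U_{ab}=U(\Phi_a,\Psi_b)$ and $S_{ab}=S(\Phi_a,\Psi_b)$, the statistic of interest is
$$T=\sum_{a,b}S_{ab}^2=n^2\,\widehat{\mathrm{HSIC}}_{k_{\mathcal X},k_{\mathcal Y}}=n^2\,\widehat{\mathcal V}^2_{\rho_{\mathcal X},\rho_{\mathcal Y}},$$
where $\rho_{\mathcal X}(x,x')=\frac12\|\Phi(x)-\Phi(x')\|^2$, and similarly for $\rho_{\mathcal Y}$.

Let $N=n!$, and let $T_{(1)}\le\dots\le T_{(N)}$ be the values of $T$ over all permutations of the $y_i$. For $\alpha\in(0,1)$, set $j=N-\lfloor\alpha N\rfloor$. The *permutation test* $d_\alpha$ rejects if $T>T_{(j)}$ and accepts if $T<T_{(j)}$. At equality it randomizes so that its average over the permutations is $\alpha$. An arbitrary test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every product density.

A *prior* is a probability measure $\Pi$ together with a jointly measurable family of densities $f_\omega$. Its *marginal likelihood* is
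$$m=\int f_\omega^{\otimes n}\,\Pi(d\omega).$$
It is a *null prior* if almost every $f_\omega$ satisfies $H_0$, and an *alternative prior* if almost none does. The Bayes factor of $\Pi_1$ against $\Pi_0$ is $m_1/m_0$.

## 3. HSIC AND GENERALIZED DISTANCE COVARIANCE AS MOST POWERFUL TESTS

### 3.1 An Exact Representation

The uncentered statistic $\sum_{a,b}U_{ab}^2$ is easily produced by a prior. Its exponential is the expectation of $(e^V)^{\otimes n}$, where $V$ is a centered Gaussian process with covariance $2k_{\mathcal X}k_{\mathcal Y}$. The difficulty lies in the empirical centering, which contributes the term
$$-\frac2n\sum_{i,j,l}k_{\mathcal X}(x_i,x_j)\,k_{\mathcal Y}(y_i,y_l). \tag{1}$$
This term is cubic in the empirical distribution and depends on the pairing. It can nevertheless be generated exactly, by making the main effects random and dependent on the interaction.

**Theorem 1.** *For every $n\ge2$ and $t>0$, there are a null prior $\Pi_0$, an alternative prior $\Pi_1$ and a constant $c>0$ with the following properties.*

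(i) *Almost everywhere, $m_0>0$ and*
$$\frac{m_1}{m_0}=c\,e^{tT}. \tag{2}$$

(ii) *For every $\alpha\in(0,1)$ and every test $d$ of level $\alpha$,*
$$\int \mathbb E_{f_\omega}[d]\,\Pi_1(d\omega)\le\int \mathbb E_{f_\omega}[d_\alpha]\,\Pi_1(d\omega).$$

Theorem 1 supplies a model for HSIC with general kernels on both variables, in which the test is most powerful outright. It covers classical distance covariance on all of $\mathbb R^p\times\mathbb R^q$, the multivariate global test, and the contingency table statistic of [4], Section 8.2.

**Remark 1.** Part (i) and the conditional Neyman–Pearson argument of [10] give optimality among permutation tests. Part (ii) is stronger, since a test of level $\alpha$ need not have conditional level $\alpha$. Its proof constructs a least favorable null prior for each $\alpha$, while $\Pi_1$ stays the same.

### 3.2 The Role of Negative Type

The statistic $\widehat{\mathcal V}^2_{\rho_{\mathcal X},\rho_{\mathcal Y}}$ can be computed from any two premetrics, that is, nonnegative symmetric functions vanishing on the diagonal. Already on finite sets, the Bayes factor property singles out those that come from kernels.

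**Proposition 1.** *Let $\mathcal X$ and $\mathcal Y$ be finite, let $\mu$ and $\nu$ charge every point, and let neither premetric vanish identically. The following are equivalent.*

(i) *For every $n\ge2$, some strictly increasing function of $\widehat{\mathcal V}^2_{\rho_{\mathcal X},\rho_{\mathcal Y}}$ is a Bayes factor against a null prior with $m_0>0$.*

(ii) *Both premetrics are of negative type.*

## 4. REGULAR PRIORS AND A SMOOTHNESS THRESHOLD

The priors of Theorem 1 give small weights to increasingly concentrated densities. We now ask whether this can be avoided. In this section, $\mathcal X$ and $\mathcal Y$ are compact metric spaces and $\mu,\nu$ have full support.

**Definition 1.** A prior is *regular* if its marginal likelihood has a continuous, strictly positive version. The Bayes factor of two regular priors is the ratio of these versions.

This is a mild requirement. Every prior on positive continuous densities with $\mathbb E\|f\|_\infty^n<\infty$ is regular. Examples include all logistic Gaussian process priors with continuous paths.

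### 4.1 Smooth Kernels

We call a kernel *nuclearly dominated* if it has a feature map of the form
$$\Phi_a=s_au_a,\qquad \sum_a s_a^2<\infty,\qquad (u_a):\mathcal X\to\ell^2\ \text{continuous}. \tag{3}$$
By the singular value decomposition, this holds whenever its reproducing kernel Hilbert space (RKHS) has a Hilbert–Schmidt embedding into an RKHS with continuous kernel. The terminology follows [12].

**Theorem 2.** *If both kernels are nuclearly dominated, then for every $n\ge2$ and $t>0$, equation (2) holds for a regular null prior and a regular alternative prior.*

### 4.2 Rough Kernels

On $[0,1]^q$, a *premetric of index* $\beta>0$ is a positive multiple of
$$\rho(y,y')=\int_{\mathbb R^q}\frac{1-\cos\langle\omega,y-y'\rangle}{(\lambda^2+\|\omega\|^2)^{(q+\beta)/2}}\,d\omega, \tag{4}$$
where either $\lambda>0$, or $\lambda=0$ and $\beta<2$. The first case corresponds to the Matérn kernel of smoothness $\beta/2$, which is the Laplace kernel when $\beta=1$. The second case gives $\|y-y'\|^\beta$.

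**Theorem 3.** *Let $\mathcal Y=[0,1]^q$ carry a premetric of index $\beta\le q$, and let $k_{\mathcal X}$ be arbitrary. If $n\ge2^{q+4}$ is even, then no strictly increasing function of $T$ is the Bayes factor of a regular prior against a regular null prior. If $\beta\le1$, the same holds for all even $n\ge32$, whatever the value of $q$.*

The two theorems leave no gap within the family (4).

**Corollary 1.** *Let $[0,1]^p$ and $[0,1]^q$ carry premetrics of indices $\beta_{\mathcal X}$ and $\beta_{\mathcal Y}$. The following are equivalent.*

(i) *For every $n\ge2$, some strictly increasing function of $T$ is the Bayes factor of a regular prior against a regular null prior.*

(ii) *The conclusion of Theorem 2 holds.*

(iii) *$\beta_{\mathcal X}>p$ and $\beta_{\mathcal Y}>q$.*

The consequences for common choices on cubes are as follows.

| Kernel or distance on both variables | Regular representation for all $n$ |
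|---|---|
| Linear, polynomial, Gaussian | In all dimensions |
| Matérn 5/2 | If and only if $p,q\le4$ |
| Matérn 3/2 | If and only if $p,q\le2$ |
| Euclidean distance to a power in $(1,2)$ | If and only if $p=q=1$ |
| Euclidean distance, Laplace kernel | In no dimension |

The threshold has a counterpart in the theory of Gaussian processes. Steinwart [15], Theorem 4.1, shows that a Gaussian process whose RKHS is the Sobolev space $H^s$ on a bounded $q$-dimensional domain has a version with paths in some RKHS if and only if $s>q$. With $s=(q+\beta)/2$, this is the condition $\beta>q$. Theorem 3 needs a different argument, because the prior need not be Gaussian and only its moments of order $n$ are constrained.

## 5. DISCUSSION

At each sample size, the HSIC permutation test solves a Neyman–Pearson problem exactly. Empirical centering, which stood between HSIC and finite-sample optimality in [4], can be accounted for by the prior. The term (1) also causes the threshold of Section 4. To generate it, each local fluctuation of the interaction must be correlated with a local fluctuation of a main effect. When $\beta\le q$, there are more such fluctuations than a regular prior can accommodate.

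Our priors depend on $n$, as do those of [8]. They serve to establish optimality and are not proposed for data analysis. We have not determined the smallest sample size in Theorem 3, and its proof uses that $n$ is even. Outside the family (4), we do not claim that nuclear dominance is necessary.

## SUPPLEMENTARY MATERIAL

The letters $K$ and $c$ denote positive constants that may change from line to line. In Section A they depend only on $n$, unless stated otherwise. Later they may also depend on the fixed kernels and priors.

### A. Mixtures and Functions of the Margins

A *mixture* is a function $\int g_\omega^{\otimes n}\Lambda(d\omega)$, with $\Lambda$ $\sigma$-finite and $g_\omega\ge0$ jointly measurable. Countable sums and finite products of mixtures are mixtures. A nonzero integrable mixture is a multiple of a marginal likelihood: as in [8], take
$$f_\omega=g_\omega\Big/\int g_\omega,\qquad \Pi(d\omega)\propto\Big(\int g_\omega\Big)^n\Lambda(d\omega). \tag{5}$$

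Let $\mathcal N$ be the class of mixtures in which each $g_\omega$ is a product of a function of $x$ and a function of $y$. Let $\mathcal C$ be the class in which each $g_\omega$ is strictly positive. Both classes contain $0$. We write $F\succeq G$ if $F-G\in\mathcal C$. Then
$$A_1\succeq\pm B_1,\quad A_2\succeq\pm B_2\quad\Longrightarrow\quad A_1A_2\succeq\pm B_1B_2, \tag{6}$$
since $2(A_1A_2\pm B_1B_2)=(A_1+B_1)(A_2\pm B_2)+(A_1-B_1)(A_2\mp B_2)$.

We use two standard identities. If $\sum_a w_a^2<\infty$ pointwise and the $\xi_a$ are independent standard normal variables, then
$$\exp\sum_a\Big(\sum_i w_a(x_i,y_i)\Big)^2=\mathbb E\Big[\big(e^{\sqrt2\sum_a\xi_aw_a}\big)^{\otimes n}\Big]\in\mathcal C. \tag{7}$$
For any functions $g_0,\dots,g_n$, polarization gives
$$\sum_\pi\prod_i g_{\pi(i)}(x_i)=\sum_{J\subset\{1,\dots,n\}}(-1)^{n-|J|}\prod_i\Big(g_0+\sum_{j\in J}g_j\Big)(x_i). \tag{8}$$

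A *margin function* is a function of the sample that is invariant under separate permutations of the $x_i$ and of the $y_i$.

Let $\mathcal B$ consist of the formal sums $e=\sum_g c_g\,g^{\otimes n}$ with $\|e\|=\sum_g|c_g|<\infty$, where $g$ ranges over measurable product functions with values in $(0,1]$. This is a commutative Banach algebra with unit. Each $e$ defines a margin function bounded by $\|e\|$, which we denote by the same letter. Let $\mathcal B_+$ be the cone of sums with nonnegative coefficients, and put $|e|=\sum_g|c_g|g^{\otimes n}$. Elements of $\mathcal B_+$ define functions in $\mathcal N\cap\mathcal C$.

If $|u|,|v|\le1$, then any fixed polynomial that is symmetric in the $u(x_i)$ and in the $v(y_i)$ is represented by an element of $\mathcal B$, with a norm bound independent of $u$ and $v$. To see this, symmetrize each monomial and apply (8) in both variables with $g_0=n+1$.

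Finally, fix a nonatomic, compactly supported probability measure $\gamma$ on $\mathbb R$ whose moments up to order $N$ are those of the centered normal law with variance $2$. To obtain one, take the $(N+1)$-point Gauss quadrature rule for this law and spread each atom over a short interval. The Vandermonde matrix is invertible, so a small change of the positive weights restores the moments of orders $0,\dots,N$.

The *size* of a pair $(u,v)$ is $\|u\|_\infty\|v\|_\infty$. The first lemma replaces a Gaussian interaction coefficient by a bounded one, at the price of a small correction that depends only on the margins.

**Lemma 1.** *There is $\varepsilon_0>0$ with the following property. If $(u,v)$ has size $\varepsilon\le\varepsilon_0$, and $R$ is either $U(u,v)$ or $S(u,v)$, then*
$$e^{R^2}=\int\Big(1+\sum_{i=0}^{N-1}e_i\theta^i\Big)e^{\theta R}\,\gamma(d\theta)$$
*for some $e_i\in\mathcal B$ with $\|e_i\|\le K\varepsilon^2$.*

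*Proof.* Assume $\varepsilon>0$ and write $R=\varepsilon R_0$, where $R_0$ is formed from functions bounded by one. Let $R_0^\pi$ be its value after permuting the $y_i$ by $\pi$. Then $R_0$ is a root of the monic polynomial
$$\chi(s)=\prod_\pi(s-R_0^\pi).$$
The coefficients of $\chi$ are separately symmetric polynomials, so we may regard them as elements of $\mathcal B$ of norm at most $K$. Division by $\chi$ gives, for $k\ge N$,
$$R_0^k=\sum_{j<N}r_{kj}R_0^j,\qquad r_{kj}\in\mathcal B,\quad\|r_{kj}\|\le K^k.$$
Hence every entire function $h(\zeta)=\sum_kh_k\zeta^k$ with real coefficients satisfies
$$h(R)=\sum_{j<N}L_j(h)R^j,\qquad L_j(h)=h_j+\sum_{k\ge N}h_k\varepsilon^{k-j}r_{kj}\in\mathcal B.$$

For $h^{(i)}(\zeta)=\int\theta^ie^{\theta\zeta}\gamma(d\theta)$, we obtain
$$L_j(h^{(i)})=\frac1{j!}\int\theta^{i+j}\gamma(d\theta)+O(\varepsilon).$$
The moment matrix of $\gamma$ is positive definite. For small $\varepsilon$, the matrix $(L_j(h^{(i)}))_{i,j<N}$ therefore has a uniformly bounded inverse over $\mathcal B$.

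The Taylor coefficients of $h(\zeta)=e^{\zeta^2}-h^{(0)}(\zeta)$ vanish up to order $N$, so $\|L_j(h)\|\le K\varepsilon^2$. Solving $\sum_ie_iL_j(h^{(i)})=L_j(h)$, $j<N$, proves the lemma. ∎

**Lemma 2.** *Let finitely many pairs $(u_a,v_a)$ have total size $\sigma\le\sigma_0$, and put*
$$F=\exp\sum_aS(u_a,v_a)^2,\qquad G=\exp\sum_aU(u_a,v_a)^2.$$
*There are $Z\in\mathcal C$ and $D,E\in\mathcal B_+$ with $\|D\|,\|E\|\le K\sigma$ such that*
$$EZ\succeq\pm(F-Z),\qquad EZ\succeq\pm(G-Z),\qquad(1+D)F\succeq Z.$$
*Here $K$ depends only on $n$ and $\sigma_0$. For a single pair, moreover,*
$$(1+D)F=\int w(\boldsymbol\theta)\,e^{\bar\theta\,U(u_1,v_1)}\,\gamma^{\otimes r}(d\boldsymbol\theta),\qquad \bar\theta=r^{-1/2}\sum_{i=1}^r\theta_i, \tag{9}$$
*for some $r$ and some $w(\boldsymbol\theta)\in\mathcal B_+$.*

*Proof.* First take one pair of size $\varepsilon\le\varepsilon_0$. The difference $U-S$ lies in $\mathcal B$ and has norm at most $K\varepsilon$. Since $e^{\theta S}=e^{\theta U}e^{-\theta(U-S)}$, Lemma 1 writes each of $F$ and $G$ in the form
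$$\int(1+e(\theta))\,e^{\theta U}\gamma(d\theta),\qquad e(\theta)=\sum_k e_k'\theta^k,\qquad\sum_k\|e_k'\|M^k\le K\varepsilon,$$
where $M$ bounds the support of $\gamma$.

Let $E$ be the sum of the two elements $\sum_k|e_k'|M^k$. Then $E\pm e(\theta)\in\mathcal B_+$ in both cases. After reducing $\varepsilon_0$, we have $\|E\|\le1/2$. Put $Z=\int e^{\theta U}\gamma(d\theta)$ and $1+D=\sum_{k\ge0}E^k$. All the claims follow, because
$$(1+D)(1+e(\theta))=1+(1+D)(E+e(\theta))\in1+\mathcal B_+. \tag{10}$$

In general, replace each pair by $r=\lceil\sigma_0^2/\varepsilon_0^2\rceil$ copies of $(u_a/\sqrt r,v_a)$. This preserves $F$ and $G$, and the total size becomes $\sqrt r\sigma$. Define $Z$, $1+D$ and $1+E$ as the products of the corresponding quantities for the new pairs. Expanding the products and using (6) completes the proof. ∎

The next lemma reduces an arbitrary integrable margin function to densities that live on few cells of a partition.

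**Lemma 3.** *Fix finite measurable partitions of $\mathcal X$ and $\mathcal Y$, and sets $A_0\subset\mathcal X$ and $B_0\subset\mathcal Y$ of positive measure, each a union of at most two cells. Every integrable margin function $M$ has an almost everywhere expansion*
$$M=\sum_ic_if_i^{\otimes n},\qquad\sum_i|c_i|\le K\|M\|_{L^1},$$
*where $f_i$ is a product density that is positive exactly on a rectangle $A_i\times B_i\supset A_0\times B_0$, and each of $A_i,B_i$ meets at most $n+2$ cells.*

*Proof.* Finite combinations of indicators of disjoint measurable boxes are dense in $L^1(\mu^{\otimes n}\otimes\nu^{\otimes n})$. By successive approximation, $M$ is a series of normalized indicators of boxes, with coefficients of absolute sum at most $2\|M\|_{L^1}$. After subdivision, each side of each box lies in one cell.

Averaging over separate permutations does not change $M$. Apply (8) in both variables, with $g_0$ the normalized indicator of $A_0$ or $B_0$. Each function $g_0+\sum_{j\in J}g_j$ has integral at most $n+1$, so normalizing it changes the coefficients by a bounded factor. ∎

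### B. Proofs for Section 3

*Proof of Theorem 1.* Rescale $\Phi$ so that $t=1$. Relabel the features so that $\Phi_1$ and $\Psi_1$ are not almost everywhere constant. Put $h_j=\exp T_{(j)}$ for $j=1,\dots,N$; these are margin functions. We shall construct an almost everywhere positive function $C$ such that

(a) $C$ and all the $Ch_j$ are integrable elements of $\mathcal N$;

(b) $Ce^T$ is a multiple of the marginal likelihood of an alternative prior.

Part (i) then follows from (5). For part (ii), let $j=N-\lfloor\alpha N\rfloor$ and write
$$\int(d_\alpha-d)Ce^T=\int(d_\alpha-d)C(e^T-h_j)+\int(d_\alpha-d)Ch_j.$$
The first integrand on the right is nonnegative by the definition of $d_\alpha$. The second integral is nonnegative because $Ch_j\in\mathcal N$, and under every product density $d_\alpha$ has size exactly $\alpha$.

*Step 1: reduction to uniformly convergent features.* By Egorov's theorem, there are increasing sets $\mathcal X_l$ and $\mathcal Y_l$, with measures tending to one, on which $\sum_a\Phi_a^2$ and $\sum_b\Psi_b^2$ are bounded and converge uniformly. We may assume that $\Phi_1$ and $\Psi_1$ are not almost everywhere constant on them.

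Suppose a suitable function has been constructed on each $\mathcal X_l\times\mathcal Y_l$. Extend these functions by zero and add them with sufficiently small positive weights. The sum satisfies (a) and (b). We may therefore assume boundedness and uniform convergence on the whole space. In particular, the ranges of $\Phi$ and $\Psi$ are totally bounded.

*Step 2: approximating sequences.* Choose $1=r_0<r_1<\cdots$ so that the coordinates of $\Phi$ and of $\Psi$ beyond $r_k$ have $\ell^2$-norm at most $K2^{-k}$ everywhere. Define
$$I_k=\{1,\dots,r_k\}^2\setminus\{(1,1)\},\qquad \Gamma_k=\exp\sum_{\max(a,b)>r_k}U_{ab}^2,\qquad F_k=\Gamma_k\exp\sum_{I_k}S_{ab}^2.$$
By (7), $\Gamma_k\in\mathcal C$. Also, $F_0=\Gamma_0$ and $F_k\to\exp(T-S_{11}^2)$. The pair $(1,1)$ is reserved for Step 5.

Each $h_j$ is a bounded Lipschitz function of the feature vectors. Hence there are margin functions $h_{j,k}$ that depend only on the cells of finite partitions and satisfy
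$$h_{j,0}=1,\qquad1\le h_{j,k}\le K,\qquad|h_{j,k}-h_j|\le K2^{-k}.$$

For each $k\ge1$, refine these partitions so that $\Phi$ and $\Psi$ vary by at most $2^{-k}/r_k$ in norm on each cell. Choose $A_0$ and $B_0$, each a union of at most two cells, on which $\Phi_1$ and $\Psi_1$, respectively, are not almost everywhere constant. A rectangle $A\times B$ of the kind produced by Lemma 3 will be called *thin*.

*Step 3: a correction on each thin rectangle.* We claim that on a thin rectangle there is $W\in\mathcal B_+$ with
$$\|W\|\le K2^{-k},\qquad WF_k\succeq\pm(F_k-F_{k-1}),\qquad Wh_{j,k}\in2^{-k}+\mathcal B_+\quad(j\le N), \tag{11}$$
where $K$ depends neither on $k$ nor on the rectangle.

Consider a block of the first $r_k$ coordinates of $\Phi$ whose Euclidean norm is everywhere at most $s$. Choose one point from each cell meeting $A$. The values of the block at these points span a space of dimension at most $n+2$. Take an orthonormal basis adapted to this space. On $A$, at most $n+2$ of the new coordinates are bounded only by $s$, and all others are bounded by $2^{-k}/r_k$. Their supremum norms therefore sum to at most $(n+2)s+2^{-k}$. The same holds for $\Psi$ on $B$.

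Such rotations preserve $\sum S_{ab}^2$ and $\sum U_{ab}^2$ over a product of two blocks. Each of $I_{k-1}$ and $I_k\setminus I_{k-1}$ is a disjoint union of at most two such products. In the latter set, each product has one block lying beyond $r_{k-1}$.

Lemma 2 thus applies to $I_{k-1}$ with total size at most $K$, giving $F',Z',D',E'$. It applies to $I_k\setminus I_{k-1}$ with total size at most $K2^{-k}$, giving $F'',G'',Z'',D'',E''$. Here
$$F_k=F'F''\Gamma_k,\qquad F_{k-1}=F'G''\Gamma_k.$$
We have $(1+E')Z'\succeq\pm F'$ and $2E''Z''\succeq\pm(F''-G'')$. By (6),
$$2E''(1+E')Z'Z''\Gamma_k\succeq\pm(F_k-F_{k-1}).$$
In addition, $(1+D')(1+D'')F_k\succeq Z'Z''\Gamma_k$.

On the rectangle, $\log h_{j,k}$ is a combination, with bounded coefficients, of at most $(n+2)^{2n}$ symmetrized products of cell indicators. By (8) with $g_0=1$, it is represented by some $\ell_j\in\mathcal B$ with $\|\ell_j\|\le K$. Put $J=\exp\sum_j|\ell_j|$. Then $J$ and all the $Jh_{j,k}$ belong to $1+\mathcal B_+$. Consequently,
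$$W=J(1+D')(1+D'')\big\{2E''(1+E')+2^{-k}\big\}$$
satisfies (11).

*Step 4: the recursion.* Set $C_0=1$. Given an integrable $C_{k-1}\in\mathcal N$, apply Lemma 3 to the $N+1$ margin functions
$$C_{k-1},\qquad 2^kC_{k-1}(h_{j,k}-h_{j,k-1})\quad(j\le N).$$
Pool the terms of these expansions into one list $(c_i,f_i)$, so that $\sum_i|c_i|\le K\|C_{k-1}\|_{L^1}$. Let $W_i$ be given by (11) on the rectangle where $f_i>0$, and define
$$C_k=C_{k-1}+\sum_i|c_i|f_i^{\otimes n}W_i.$$
Then $\|C_k\|_{L^1}\le(1+K2^{-k})\|C_{k-1}\|_{L^1}$. Hence $C_k$ increases to an integrable $C_\infty\in\mathcal N$, with $C_\infty\ge1$.

Let $c_i^{(0)}$ equal $c_i$ for the terms in the expansion of $C_{k-1}$, and zero for all other terms. Define $c_i^{(j)}$ in the same way for the remaining $N$ expansions. Then
$$C_kF_k-C_{k-1}F_{k-1}=\sum_if_i^{\otimes n}\big\{|c_i|W_iF_k+c_i^{(0)}(F_k-F_{k-1})\big\},$$
$$C_kh_{j,k}-C_{k-1}h_{j,k-1}=\sum_if_i^{\otimes n}\big\{|c_i|W_ih_{j,k}+2^{-k}c_i^{(j)}\big\}.$$
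By (11), the expressions in braces belong to $\mathcal C$ in the first line and to $\mathcal B_+$ in the second, on the corresponding rectangles.

Summing over $k$ shows that $C_\infty h_j\in\mathcal N$ for every $j$, and that $C_\infty\exp(T-S_{11}^2)$ is a mixture. Each component $g_\omega$ of this mixture is positive exactly on a rectangle on whose sides $\Phi_1$ and $\Psi_1$ are not almost everywhere constant.

*Step 5: the last factor.* Take $D$ from Lemma 2 for the pair $(\Phi_1,\Psi_1)$, and put $C=(1+D)C_\infty$. This function satisfies (a). By (9), $Ce^T$ is an integrable mixture whose components have the form
$$g_\omega(x,y)\,g(x,y)\exp\{\bar\theta\,\Phi_1(x)\Psi_1(y)\},$$
where $g$ is a positive product function.

For fixed $\omega$, at most one value of $\bar\theta$ makes this a product. Otherwise $\Phi_1(x)\Psi_1(y)$ would be additive on the rectangle where $g_\omega>0$. This would force $(\Phi_1(x)-\Phi_1(x'))(\Psi_1(y)-\Psi_1(y'))=0$ almost everywhere on that rectangle, which is impossible. The law of $\bar\theta$ under $\gamma^{\otimes r}$ is nonatomic, so the prior obtained from (5) is an alternative prior. This proves (b). ∎

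*Proof of Proposition 1.* Premetrics of negative type are induced by kernels [14], so (ii) implies (i) by Theorem 1.

For the converse, let $\Delta$ denote the contingency table minus its expected table under independence. Then
$$T=\sum_{x,x',y,y'}\Delta_{xy}\Delta_{x'y'}\rho_{\mathcal X}(x,x')\rho_{\mathcal Y}(y,y').$$
Suppose that $\rho_{\mathcal X}$ is not of negative type. There is then an integer vector $\sigma$ with sum zero and $\sum\sigma_x\sigma_{x'}\rho_{\mathcal X}(x,x')>0$. Choose $y,y'$ with $\rho_{\mathcal Y}(y,y')>0$.

Let $O$ be a table with all entries equal to one large integer, and put $O_\pm=O\pm\sigma\otimes(\delta_y-\delta_{y'})$. The three tables have the same margins, hence the same value of $m_0$. Moreover, $T(O_+)=T(O_-)<0=T(O)$. Thus (i) would give $m_1(O_+)m_1(O_-)<m_1(O)^2$, contradicting the Cauchy–Schwarz inequality. The argument for $\rho_{\mathcal Y}$ is symmetric. ∎

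### C. Proof of Theorem 2

Write $\Phi_a=s_au_a$ and $\Psi_b=s_b'v_b$ as in (3), with $s_a,s_b'\ge0$. By compactness, we may scale so that $\boldsymbol u=(u_a)$ and $\boldsymbol v=(v_b)$ take values in the unit ball. We first treat $t$ so small that all $\varepsilon_{ab}=\sqrt t\,s_as_b'$ are below a sufficiently small constant. Note that $\sum\varepsilon_{ab}^2<\infty$.

Apply Lemma 1 to $R_{ab}=\varepsilon_{ab}S(u_a,v_b)$, and then use the identity (10) with $E=\sum_i|e_i|M^i$. This gives $D_{ab}\in\mathcal B_+$ and $w_{ab}(\theta)\in1+\mathcal B_+$ such that
$$(1+D_{ab})e^{R_{ab}^2}=\int w_{ab}(\theta)e^{\theta R_{ab}}\gamma(d\theta),\qquad\|D_{ab}\|,\ \|w_{ab}(\theta)-1\|\le K\varepsilon_{ab}^2.$$

Let the $\theta_{ab}$ be independent with law $\gamma$. The products $C=\prod(1+D_{ab})$ and $w=\prod w_{ab}(\theta_{ab})$ converge in $\mathcal B$ to elements of $1+\mathcal B_+$, and $\|w\|\le K$. The random matrix $\Xi=(\theta_{ab}\varepsilon_{ab})$ has Hilbert–Schmidt norm at most a constant $K_0$. Put $A=\sum_i\boldsymbol u(x_i)$ and $B=\sum_i\boldsymbol v(y_i)$. Dominated convergence yields
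$$Ce^{tT}=\mathbb E\Big[w\,\big(e^{\langle\boldsymbol u,\Xi\boldsymbol v\rangle}\big)^{\otimes n}e^{-\langle A,\Xi B\rangle/n}\Big]. \tag{12}$$

The quadratic form $K_0(\|A\|^2+\|B\|^2)-\langle A,\Xi B\rangle/n$ is nonnegative. It therefore equals
$$\Big\|\sum_i\big\{L(\boldsymbol u(x_i),0)+L(0,\boldsymbol v(y_i))\big\}\Big\|^2,$$
where the operator square root $L$ depends measurably on $\Xi$. By (7), its exponential belongs to $\mathcal N$. Hence
$$\widetilde C=C\exp\{K_0(\|A\|^2+\|B\|^2)\}$$
belongs to $\mathcal N$. By (12), $\widetilde Ce^{tT}$ is a mixture whose components are positive product functions multiplied by $e^{\langle\boldsymbol u,\Xi\boldsymbol v\rangle}$.

All elements of $\mathcal B$ used here are built from continuous functions, so $\widetilde C$ is continuous, and $\widetilde C\ge1$. Thus (5) gives regular priors satisfying (2). For general $t$, take an integer power of both mixtures; this replaces $\Xi$ by a sum of independent copies.

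Finally, choose $(a,b)$ with $\Phi_a$ and $\Psi_b$ nonconstant. Given the other entries of $\Xi$, at most one value of $\Xi_{ab}$ yields a product density, as in Step 5 above. Since $\Xi_{ab}$ is nonatomic and independent of the other entries, the second prior is an alternative prior. ∎

### D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Suppose that $m_1=m_0H(T)$ with $H$ strictly increasing. Here $m_0$ is a continuous positive margin function. We shall contradict the Cauchy–Schwarz inequality.

Choose $x_+,x_-$ with $\Phi(x_+)\ne\Phi(x_-)$, and consider only samples with $x_i\in\{x_+,x_-\}$. Let $s_i=\pm1$ be the corresponding signs, with mean $\bar s$. For signed measures of total mass zero on $\mathcal Y$, put $\langle\sigma,\sigma'\rangle=-\iint\rho\,d\sigma\,d\sigma'$, with $\rho$ as in (4). After absorbing a constant into $H$,
$$T=\Big\|\sum_i(s_i-\bar s)\delta_{y_i}\Big\|^2.$$
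On these samples, the values of $T$ fill an interval with left endpoint $0$.

Introduce commuting symbols $P(y)$ and $Q(y)$ for the observations $(x_+,y)$ and $(x_-,y)$, and put $R(y)=P(y)Q(y)$. A monomial of degree $n$ describes a sample. Define a linear functional $\mathcal L$ by sending each such monomial to the value of $m_1$ at that sample. For a homogeneous polynomial $W$ and a monomial $B$ with $\deg(W^2B)=n$,
$$\mathcal L(W^2B)\ge0. \tag{13}$$
Indeed, replace each symbol by the average of $f_\omega$ over a small ball around the corresponding point, and integrate over the prior. The result is nonnegative. By continuity of $m_1$, it tends to $\mathcal L(W^2B)$ as the balls shrink.

*Step 1: local contrasts.* Let $r$ be the smallest odd integer with $r\ge q+1$, and put $L=2^r$. Then $n\ge4L\ge2L+4$. For $y\in\mathcal D=[1/4,3/4]^q$ and small $\eta>0$, define
$$\sigma_y=\delta_y*(\delta_{\eta\mathbf e}-\delta_{-\eta\mathbf e})^{*r},$$
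where $\mathbf e$ is the first unit vector. This measure has integer masses, total mass zero and total variation $L$, and it is odd under reflection about $y$. For $j\in\mathbb Z^q$,
$$\langle\sigma_y,\sigma_{y+\eta j}\rangle=\eta^\beta\int\cos\langle j,\omega\rangle\,\frac{(2\sin\omega_1)^{2r}}{(\lambda^2\eta^2+\|\omega\|^2)^{(q+\beta)/2}}\,d\omega.$$

The derivatives of the fraction up to order $q+1$ are $O(\|\omega\|^{1-\beta})$ near zero and $O(\|\omega\|^{-q-\beta})$ at infinity, uniformly in small $\eta$. They are therefore bounded in $L^1$, and the integral is $O((1+\|j\|)^{-q-1})$. The quantity $\kappa=\|\sigma_y\|^2$ does not depend on $y$ and is continuous in $\eta$. We conclude that
$$c\eta^\beta\le\kappa\le K\eta^\beta,\qquad\sum_j|\langle\sigma_y,\sigma_{y+\eta j}\rangle|\le K\kappa. \tag{14}$$

Let $M_y^+$ be the monomial of degree $L$ that places $P$ on the positive atoms of $\sigma_y$ and $Q$ on its negative atoms, with multiplicity. Let $M_y^-$ be obtained by exchanging $P$ and $Q$, and put $\Delta_y=M_y^+-M_y^-$. The two monomials have the same margins, so exchanging them never changes $m_0$.

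*Step 2: regularity of $H$ near zero.* Applying (13) to $\Delta_y^4R(0)^{n/2-2L}$ gives
$$2H(16\kappa)-8H(4\kappa)+6H(0)\ge0.$$
Thus $H(\tau/4)-H(0)\le\{H(\tau)-H(0)\}/4$ for all small $\tau$. By iteration and monotonicity, $H(\tau)-H(0)\le K\tau$.

The Stieltjes measure of $H$ on $(0,5\tau)$ therefore has mass at most $K\tau$. By the Hardy–Littlewood weak type inequality, its maximal function is at most $K$ at some point of $[\tau,2\tau]$, with $K$ independent of $\tau$. Choose $\eta$ so that $2\kappa$ is such a point. We obtain a sequence $\eta\to0$ along which
$$|H(2\kappa+s)-H(2\kappa-s)|\le K|s|\qquad\text{for }|s|\le2\kappa. \tag{15}$$
From now on, $\eta$ belongs to this sequence.

*Step 3: an upper bound.* The function $V_y(w)=\int\rho(w,y')\sigma_y(dy')$ is odd about $y$, and $\int V_y\,d\sigma_y=-\kappa$. Hence there is an atom $w_y$ of $\sigma_y$, with $w_y-y$ independent of $y$, such that
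$$V_y(w_y)\ge\kappa/L,\qquad V_y(w_y')\le-\kappa/L,\qquad w_y'=2y-w_y.$$
For a shifted grid $\mathcal G=(y_0+\eta\mathbb Z^q)\cap\mathcal D$, define
$$W=\sum_{y\in\mathcal G}\Delta_y\{R(w_y)-R(w_y')\},\qquad B=R(0)^{n/2-L-2}.$$

All samples occurring in $W^2B$ have $\bar s=0$, so the factors $R$ do not affect $T$. With $g=\langle\sigma_y,\sigma_{y'}\rangle$, we find
$$\mathcal L\big(\Delta_y\Delta_{y'}R(w)R(w')B\big)=2m_0\{H(2\kappa+2g)-H(2\kappa-2g)\}.$$
Only $m_0$ depends on $w$ and $w'$. By uniform continuity, its alternating sum over the four choices of $(w,w')$ is $o(1)$. Using (14) and (15), we obtain, uniformly in the shift,
$$\mathcal L(W^2B)=o(\eta^{-q}\kappa). \tag{16}$$

*Step 4: a lower bound.* In the samples $M_y^\pm R(w)P(0)^{L+2}B$, we have $\bar s=(L+2)/n$. Their statistics are
$$T^\pm=\|\xi\pm\sigma_y\|^2,\qquad\xi=\bar s\{(L+2)\delta_0-|\sigma_y|-2\delta_w\}.$$
By oddness, $\int V_y\,d|\sigma_y|=0$. Therefore
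$$T^+-T^-=4\bar s\{2V_y(w)-(L+2)V_y(0)\}.$$
Since $\rho$ is smooth off the diagonal, $V_y(0)=O(\eta^r)=o(\kappa)$ uniformly on $\mathcal D$. Thus $T^+-T^-\ge c_0\kappa$ for $w=w_y$, with a fixed $c_0>0$, and $T^+-T^-\le0$ for $w=w_y'$.

Let $\tau_\eta(y)$ be the value of $T^-$ for $w=w_y$. Monotonicity of $H$ and positivity of $m_0$ give
$$\mathcal L\big(WP(0)^{L+2}B\big)\ge c\sum_{y\in\mathcal G}\{H(\tau_\eta(y)+c_0\kappa)-H(\tau_\eta(y))\}. \tag{17}$$
The average of this sum over the shifts $y_0$ is $\eta^{-q}$ times the integral of the summand over $\mathcal D$.

The functions $\tau_\eta$ are uniformly Lipschitz on $\mathcal D$. They converge uniformly to $2\bar s^2(L+2)^2\rho(y,0)$, which is strictly increasing in $\|y\|$. Hence there is a fixed interval $[\tau_1,\tau_2]$ with $\tau_1<\tau_2$ that, for small $\eta$, is covered by $\tau_\eta$ on each of a fixed positive-measure family of segments parallel to $\mathbf e$. For $q=1$, this family is the single segment $\mathcal D$.

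By a change of variables on these segments, the integral over $\mathcal D$ is at least
$$c\int_{\tau_1}^{\tau_2}\{H(\tau+c_0\kappa)-H(\tau)\}\,d\tau\ \ge\ c\kappa\{H(\tau_2)-H(\tau_1+c_0\kappa)\}\ \ge\ c\kappa.$$
The last inequality uses that $H$ is strictly increasing. For some shift, (17) therefore yields
$$\mathcal L\big(WP(0)^{L+2}B\big)\ge c\,\eta^{-q}\kappa. \tag{18}$$

*Step 5: conclusion.* By (13), the Cauchy–Schwarz inequality applies:
$$\mathcal L\big(WP(0)^{L+2}B\big)^2\le\mathcal L(W^2B)\,\mathcal L\big(P(0)^{2L+4}B\big).$$
The last factor does not depend on $\eta$. Thus (16) and (18) imply $\eta^{-q}\kappa\to0$. This contradicts (14), because $\beta\le q$.

If $\beta\le1$, restrict the samples to the segment $[0,1]\times\{0\}^{q-1}$. Inequality (13) remains valid, and the restriction of (4) is a premetric of the same index on $[0,1]$. The argument with $q=1$ then applies to every even $n\ge32$. ∎

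*Proof of Corollary 1.* Clearly (ii) implies (i). Theorem 3, applied to each variable, shows that (i) implies (iii).

For the remaining implication, consider the premetric (4), and let $g(\omega)=(\lambda^2+\|\omega\|^2)^{-(q+\beta)/2}$. The RKHS of its induced kernel, based at the origin, consists of functions of the form
$$y\mapsto\int(e^{i\langle\omega,y\rangle}-1)\,a(\omega)\sqrt{g(\omega)}\,d\omega,\qquad a\in L^2.$$
Splitting the integral at $\|\omega\|=1$ shows that this space embeds continuously into $H^s([0,1]^q)$, where $s=(q+\beta)/2$.

If $\beta>q$, choose $s'$ with $q/2<s'<s-q/2$. Then $H^{s'}$ is an RKHS with continuous kernel, and the embedding $H^s\to H^{s'}$ on the cube is Hilbert–Schmidt; compare [15], Section 4. Hence (3) holds, and Theorem 2 gives (ii).

The same argument covers the Gaussian kernel, whose RKHS embeds into every $H^s$. Linear and polynomial kernels satisfy (3) because their feature maps are continuous and finite-dimensional. This also proves the first row of the table in Section 4.2. ∎

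## REFERENCES

[1] Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. *Ann. Statist.* **50** 858–879.

[2] Benavoli, A. and de Campos, C. (2021). Bayesian kernelised test of (in)dependence with mixed-type variables. arXiv:2105.04001.

[3] Contreras-Cristán, A., Lockhart, R. A., Stephens, M. A. and Sun, S. Z. (2019). On the use of priors in goodness-of-fit tests. *Canad. J. Statist.* **47** 560–579.

[4] Edelmann, D. and Goeman, J. (2022). A regression perspective on generalized distance covariance and the Hilbert–Schmidt Independence Criterion. *Statist. Sci.* **37** 562–579.

[5] Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. *J. R. Stat. Soc. Ser. B* **68** 477–493.

[6] Gretton, A., Bousquet, O., Smola, A. and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory* 63–77. Springer, Berlin.

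[7] Hua, W.-Y. and Ghosh, D. (2015). Equivalence of kernel machine regression and kernel distance covariance for multidimensional phenotype association studies. *Biometrics* **71** 812–820.

[8] Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* **36** 747–770.

[9] Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* **50** 225–251.

[10] Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. *Ann. Math. Statist.* **20** 28–45.

[11] Li, T. and Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *J. Mach. Learn. Res.* **25**(334) 1–62.

[12] Lukić, M. N. and Beder, J. H. (2001). Stochastic processes with sample paths in reproducing kernel Hilbert spaces. *Trans. Amer. Math. Soc.* **353** 3945–3969.

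[13] Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41** 3284–3305.

[14] Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* **41** 2263–2291.

[15] Steinwart, I. (2026). When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898, version of February 2026.

[16] Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35** 2769–2794.

[17] Verdinelli, I. and Wasserman, L. (1998). Bayesian goodness-of-fit testing using infinite-dimensional exponential families. *Ann. Statist.* **26** 1215–1241.

[18] Zhang, Q., Wild, V., Filippi, S., Flaxman, S. and Sejdinovic, D. (2022). Bayesian kernel two-sample testing. *J. Comput. Graph. Statist.* **31** 1164–1176.
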